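# Differentiating the Exponent: Backward-Stable Federated Training in 8-bit Floating Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-aware training in 8-bit floating point (FP8) passes gradients straight through rounding, but freezes the logarithm that selects each weight's exponent. We ask what happens when this logarithm is differentiated too. A weight's gradient is then multiplied by $Q(w)/w$, a change of less than 6% in the E4M3 format. We prove that this makes convex training backward stable: federated training with FP8 communication and a learned range does as well as the worst perturbation of the optimum by one rounding error per coordinate. No bound on the quantization scales or the condition number is needed. With a randomized exponent bias, the error floor has the optimal leading constant. The correction is also sharp: the multiplier $(Q(w)/w)^p$ keeps training bounded on all smooth strongly convex losses if and only if $p\ge1$.

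## 1 Introduction

Wang et al. [1] proposed FP8FedAvg-UQ, in which clients run quantization-aware training (QAT) and exchange stochastically rounded FP8 models with a server. For convex losses in dimension $d$ with gradient bound $G$, they prove an error floor of $O(S\sqrt dG)$. Their analysis assumes that nothing is clipped and that every grid spacing met during training is at most $S$.

On a floating-point grid, spacing is proportional to magnitude, so bounding $S$ is an assumption about where training goes. One would prefer the kind of guarantee that floating point gives elsewhere, with each coordinate of the *solution* perturbed by a small *relative* error.

We trace this gap to a detail of the backward pass. Following Kuzmin et al. [2], the method of [1] uses the straight-through estimator (STE) [3] with one exception: $\log_2|w|$ is held constant. We determine what that exception costs. Our contributions are the following.

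1. Without the exception, we prove the desired guarantee for all convex losses with bounded stochastic gradients. The analysis includes local steps, subnormal numbers, clipping and a learned range (Theorem 4.1).
2. With a randomized exponent bias, the floor matches a lower bound that holds for all FP8 models, including the leading constant (Theorem 4.2).
3. We identify how far a gradient estimator must jump at the rounding thresholds to be stable. The full derivative lies exactly on the boundary (Theorem 5.1). Learning the range does not replace it (Proposition 5.2).
4. For the hard resets of [1], we show that unbiased rounding can diverge, while rounding that preserves the expected square always converges to a floor (Theorem 5.3).

## 2 Related Work

### 2.1 Convergence with Quantized Weights

Li et al. [4] proved floors linear in the spacing of a uniform grid, and [1] extends their approach to federated FP8 training. Eamaz [5] obtains a floor quadratic in the spacing, with a sharp constant, for one trained layer on a fixed grid. Other recent guarantees are also stated through absolute rounding errors or grid spacings [6, 7].

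Khaled and Richtárik [8] treat unbiased compression of the iterates with relative variance $\omega$. They require $\omega=O(1/\kappa)$ for condition number $\kappa$, and observe divergence numerically for larger $\omega$. We know of no earlier coordinatewise relative guarantee for QAT that holds at fixed precision without a restriction on conditioning.

### 2.2 Gradient Estimators and Floating-Point Formats

Differentiating a shared scale is standard for integer formats [9] and has been applied to microscaling formats [10]. The rotation trick for vector quantization [11] uses a surrogate Jacobian that maps the input to its quantized value, as ours does. Sufficiently regular estimators behave like the STE at small learning rates [12]. Ours differs through its discontinuities.

Our convergence proof uses the telescoping argument of online gradient descent [13]. Randomizing the range is the dithered absmax scaling of Ordentlich and Polyanskiy [14], who derive the high-precision approximation of our constant $\bar\epsilon$. Worst-case angular errors of formats are studied in [15]. We send quantized model differences as in FedPAQ [16]. Rounding designed to control a second moment appears in low-precision sampling [17].

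## 3 Method

### 3.1 Preliminaries

We minimize $F=\frac1K\sum_{k=1}^KF_k$ over $\mathbb R^d$. Norms are Euclidean unless marked. As in the analysis of [1], only weights are quantized. We write the model as one tensor. Several tensors are handled by giving each its own range.

**Assumption 1.** Each $F_k$ is convex. At any point $y$, and conditionally on the past, client $k$ draws a vector $g$ with $\mathbb Eg\in\partial F_k(y)$ and $\mathbb E\|g\|^2\le G^2$.

In particular, each $F_k$ is $G$-Lipschitz.

### 3.2 Floating Point Representation

For $m\ge1$ mantissa bits and $e\ge2$ exponent bits, put

$$M=2^m,\qquad N=(2M-1)2^{2^e-2},\qquad \epsilon=\frac1{2M+1}.$$

The grid with range $\alpha$ has smallest spacing $s_0=\alpha/N$ and equals

$$\mathcal G_\alpha=\pm s_0\Big(\{0,\dots,M-1\}\cup\{j2^k: M\le j<2M,\ 0\le k\le2^e-2\}\Big).$$

For E4M3, $\epsilon=1/17$ and $N=245760$.

The map $Q_{\rm det}(\cdot;\alpha)$ rounds each coordinate to a nearest grid point. The map $Q_{\rm rand}(\cdot;\alpha)$ is unbiased stochastic rounding on $[-\alpha,\alpha]$. We call a weight $w\in[-\alpha,\alpha]$ *large* if $|w|\ge2Ms_0$, and *small* otherwise. Nearest rounding has error at most $\epsilon|w|$ for large weights and $s_0/2$ for small ones.

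### 3.3 Quantization-Aware Training with the Full Derivative

In [1], an unclipped weight is quantized as $q=s\lfloor w/s\rceil$. With exponent bias $b=\text{const}-\log_2\alpha$,

$$\log_2s=\begin{cases}\lfloor\log_2|w|+b\rfloor-b-m,&w\text{ large},\\ 1-b-m,&w\text{ small}.\end{cases}$$

The STE gives $dq=dw+(q-w)\,ds/s$. If we also pass straight through the floor and freeze nothing, then $ds/s=dw/w$ for large weights and $ds/s=d\alpha/\alpha$ for small ones. At $z=(w,\alpha)$, this defines a linear map $J:\mathbb R^{d+1}\to\mathbb R^d$, which we call the *full derivative* (FD):

$$\big(J(x,a)\big)_i=\begin{cases}\dfrac{q_i}{w_i}\,x_i,&w_i\text{ large},\\[2mm] x_i+\dfrac{q_i-w_i}{\alpha}\,a,&w_i\text{ small}.\end{cases}\tag{1}$$

At $z=0$ we set $q=0$ and $J(x,a)=x$.

Freezing the logarithm instead gives $\partial q_i/\partial w_i=1$. A large weight's range derivative is then $0$ if the floor is passed straight through, and $(q_i-w_i)/\alpha$ if the whole floor term is frozen. Section 5 treats both conventions.

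We handle clipping by Euclidean projection $\Pi$ onto the convex cone $\mathcal K=\{(w,\alpha):\|w\|_\infty\le\alpha\}$. The projection of $(\tilde w,\tilde\alpha)$ clips the weights at the solution $\alpha'$ of

$$\alpha'=\tilde\alpha+\sum_i(|\tilde w_i|-\alpha')_+,\tag{2}$$

and is zero if that solution is negative. Thus the range receives whatever is clipped from the weights.

### 3.4 Overall Algorithm

The server holds the full-precision state and backpropagates the averaged client update through the quantizer.

> **Algorithm 1: FP8FedAvg-FD and FP8FedAvg-FD+**
>
> Start from $z_1=(w_1,\alpha_1)\in\mathcal K$. For $t=1,\dots,T$:
>
> 1. Set $\lambda_t=1$ (FD), or draw $\log_2\lambda_t$ independently and uniformly from $[0,1]$ (FD+).
> 2. Send $q_t=Q_{\rm det}(w_t;\lambda_t\alpha_t)$ and its range to a uniformly sampled set $\mathcal P_t$ of $P$ clients.
> 3. Client $k$ sets $v_1=q_t$. For $u=1,\dots,U$, it draws $g_u$ at $y_u=Q_{\rm det}(v_u;\lambda_t\alpha_t)$ and sets $v_{u+1}=v_u-\eta g_u$.
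> 4. With $\delta^k=q_t-v_{U+1}$, it returns $\hat\delta^k=Q_{\rm rand}(\delta^k;\|\delta^k\|_\infty)$.
> 5. The server sets $z_{t+1}=\Pi\big(z_t-J_t^\top\frac1P\sum_{k\in\mathcal P_t}\hat\delta^k\big)$.

Here $J_t$ is (1) evaluated at $w_t,\alpha_t,q_t$, with large and small referring to the grid in use. Every message consists of $d$ FP8 numbers and one range. Taking $K=U=1$ and omitting the uplink rounding gives single-device QAT with the full derivative, to which our proofs also apply.

## 4 Convergence Analysis and Theoretical Motivations

We state the main results here and prove them in Appendices A and B. Define the *rounding box* of $x\in\mathbb R^d$ by

$$\mathcal B(x)=\{y:|y_i-x_i|\le\rho_i(x)\ \text{for all }i\},\qquad \rho_i(x)=\max\Big\{\epsilon|x_i|,\frac{\|x\|_\infty}{2N}\Big\}.$$

Let $\tau$ be uniform on $\{1,\dots,T\}$, and put

$$B=(1+\epsilon)^2+\frac d{N^2},\qquad R_T(x)=\frac{\|z_1-(x,\|x\|_\infty)\|^2+(4+B^2)UG^2}{2\sqrt{UT}}.$$

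**Theorem 4.1 (Backward stability).** *Under Assumption 1, FP8FedAvg-FD with $\eta=1/\sqrt{UT}$ satisfies, for every $x\in\mathbb R^d$,*

$$\mathbb EF(q_\tau)\le\max_{y\in\mathcal B(x)}F(y)+R_T(x).$$

**Proof Structure.** The proof rests on the following properties of (1).

**Lemma 1.** *In every round, $J_tz_t=q_t$ and $\|J_t\|^2\le B$. If $\lambda_t=1$, then $J_t(x,\|x\|_\infty)\in\mathcal B(x)$ for every $x$.*

The function $z\mapsto F(J_tz)$ is convex and equals $F(q_t)$ at $z_t$. Up to client drift, the server therefore runs online gradient descent on convex functions whose values are the true quantized losses. The rounding error falls on the comparator $x$, whose size does not depend on the trajectory.

Randomizing the bias replaces the largest relative error $\epsilon$ by its root mean square $\bar\epsilon$, where

$$\bar\epsilon^2=1-\frac1{\ln2}\sum_{j=M}^{2M-1}\frac1{j+1/2}.$$

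**Theorem 4.2 (Optimal floor).** *Let Assumption 1 hold, let $w_*$ minimize $F$, and put $\epsilon_+^2=\bar\epsilon^2+d/N^2$. FP8FedAvg-FD+ with $\eta=1/\sqrt{UT}$ satisfies*

$$\mathbb EF(q_\tau)-F(w_*)\le R_T(w_*)+\begin{cases}G\epsilon_+\|w_*\|&\text{always},\\ \frac L2\epsilon_+^2\|w_*\|^2&\text{if $F$ is $L$-smooth}.\end{cases}$$

*Conversely, put $\epsilon_-^2=(\bar\epsilon^2-4\epsilon/d)_+$. Each of the two classes contains a loss with $w_*\neq0$ on which every FP8 model, with any range, has excess loss at least the corresponding floor with $\epsilon_-$ in place of $\epsilon_+$.*

For E4M3, $\bar\epsilon\approx0.0265$. At $d=10^5$, the upper and lower floors differ by less than 0.6%.

**Remark 1.** Theorem 4.1 gives the floor $G\|\rho(w_*)\|$, or $\frac L2\|\rho(w_*)\|^2$ for smooth losses. It replaces $S\sqrt d$ by the rounding error at the solution. The dimension enters this floor only through the subnormal spacing.

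**Remark 2.** The box adapts to each coordinate. If $F$ is quadratic on $\mathcal B(w_*)$ with Hessian $H$, the floor is at most $\frac12\sum_{i,j}|H_{ij}|\rho_i\rho_j$. Large weights in flat coordinates therefore cost little. The algorithm needs no knowledge of $H$, $L$ or $\|w_*\|$.

## 5 Ablation Studies

We examine the design choices through theorems and counterexamples, proved in Appendices C and D.

### 5.1 Weakening the Correction

Consider weights in the normal range. We model it by $\mathcal G_\infty=\{0\}\cup\{\pm j2^k:M\le j<2M,\ k\in\mathbb Z\}$. Let $Q$ be nearest rounding to this grid, with a tie rule that commutes with negation and doubling. We study

$$w_{t+1}=w_t-\eta\,\chi(w_t)\odot\nabla F(Q(w_t)).\tag{3}$$

The multiplier $\chi$ acts coordinatewise. We assume that it is even, lies between two positive constants, satisfies $\chi(2w)=\chi(w)$, and is Lipschitz on each rounding cell. Its jump ratios are

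$$\Lambda_j=\frac{\chi((j+\frac12)^+)}{\chi((j+\frac12)^-)},\qquad M\le j<2M.$$

**Theorem 5.1 (The critical jump).**

*(a) Suppose $\Lambda_j\ge(j+1)/j$ for all $j$. For every smooth strongly convex $F$, the iterates of (3) are bounded for all sufficiently small $\eta$.*

*(b) Suppose $\Lambda_j<(j+1)/j$ for all $j$. There is a smooth strongly convex $F$ on $\mathbb R^2$, minimized at $0$, for which $\|w_t\|\to\infty$ from $w_1=(1,1)$ for all sufficiently small $\eta>0$.*

The multiplier $(Q(w)/w)^p$ has $\Lambda_j=((j+1)/j)^p$, so it is stable on all these losses exactly when $p\ge1$. Part (b) covers the ordinary STE and every continuous multiplier. Its trajectory keeps both coordinates at least $1/4$. In a finite format where such weights are large, it therefore runs to the top of the range.

### 5.2 Freezing the Exponent and Learning the Range

Freezing the whole floor term amounts to using the second line of (1) for every weight. The identity $Jz=q$ survives, so the proof of Theorem 4.1 still applies, with a larger $B$. However, every half-width of the box becomes half the *largest* spacing, as for an integer format. The next result shows that the deterioration is real.

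**Proposition 5.2.** *Let $\sigma=1/(2M-1)$ and $F(w)=\frac12\|w-w_*\|^2$, where $w_*=(c,1,\dots,1)\in\mathbb R^{n+1}$ and $2\le c\le n\sigma^2/80-2$. Run single-device projected QAT with exact gradients and the frozen-exponent derivative. Start from $w_1=(1,\dots,1)$ and $\alpha_1=1$, with $\eta\le\sigma/(12n)$. Then, for all $t$,*

$$\alpha_t\le1+\sigma/3,\qquad F(q_t)\ge\tfrac12(c-10/9)^2.$$

For example, take E5M2 with $n=2^{24}$ and $c=2^{12}$. The optimum is exactly representable, yet the loss stays above $0.49F(0)$. The floor in Theorem 4.1 is $F(0)/81$. To meet Assumption 1 in this comparison, continue $F$ linearly in $\|w-w_*\|$ beyond radius $3\|w_*\|$, which changes neither number.

### 5.3 Hard Resets

In the algorithm analyzed in [1], only the quantized model survives a round. The grid is fixed, with smallest spacing $s_0$ and no largest element. With local updates $\delta^k$ computed on this grid as in Algorithm 1,

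$$q_{t+1}=\mathcal Q\Big(\frac1P\sum_{k\in\mathcal P_t}\mathcal Q(q_t-\delta^k)\Big),\tag{4}$$

where $\mathcal Q=Q_{\rm rand}$.

Define $Q_{\rm sq}$ to agree with $Q_{\rm rand}$ on small weights. If $w$ is large and $|w|$ lies between adjacent grid points $l<r$, let $Q_{\rm sq}$ keep the sign and choose magnitude $r$ with probability $(w^2-l^2)/(r^2-l^2)$, and $l$ otherwise. This preserves the expected square and is biased towards zero.

**Theorem 5.3.** *Let $\eta=1/\sqrt{UT}$.*

*(a) With $\mathcal Q=Q_{\rm rand}$, there is a three-sample logistic regression loss on $\mathbb R^2$, having a minimizer, for which $\mathbb EF(q_\tau)=\Omega(\sqrt{UT})$ as $T\to\infty$.*

*(b) With $\mathcal Q=Q_{\rm sq}$, under Assumption 1 and for every $x$,*

$$\mathbb EF(q_\tau)-F(x)\le\frac{\|q_1-x\|^2+5UG^2}{2\sqrt{UT}}+(2+\epsilon)G\Big(\epsilon\|x\|+\frac{s_0\sqrt d}2\Big).$$

Part (a) does not contradict [1]. It shows that their bounded-scale assumption can fail on a loss satisfying all their other assumptions.

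## 6 Conclusions and Future Work

Differentiating the exponent turns convex floating-point QAT into online convex optimization, with the rounding error charged to the solution. The resulting correction is the smallest stable one among the powers of $Q(w)/w$, and with a random bias its floor has the optimal leading constant.

Our results concern convex losses and weight quantization, and we report no experiments. The effect on deep networks remains to be tested. Theorem 5.1 also leaves open multipliers with some jumps below the critical values and others at or above them.

## Appendix A: Quantization Function

**Proof of Lemma 1.** All claims are immediate at $z_t=0$. Otherwise, substituting $(w,\alpha)$ into either line of (1) gives $q_i$.

Write $J_t=[D\ \ r]$. The matrix $D$ is diagonal with entries in $[1-\epsilon,1+\epsilon]$, and $|r_i|\le\lambda_t/(2N)\le1/N$. Hence $\|J_t\|^2\le\|D\|^2+\|r\|^2\le B$.

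Finally, $\tilde x_t=J_t(x,\|x\|_\infty)$ satisfies

$$|\tilde x_{t,i}-x_i|\le\begin{cases}|q_i/w_i-1|\,|x_i|,&w_i\text{ large},\\ \lambda_t\|x\|_\infty/(2N),&w_i\text{ small}.\end{cases}\tag{5}$$

For $\lambda_t=1$, both bounds are at most $\rho_i(x)$. ∎

**Lemma 2.** *The function $\phi(\xi)=4^{-\xi}\operatorname{dist}(2^\xi,\mathcal G_\infty)^2$ is 1-periodic with values in $[0,\epsilon^2]$. Over one period, its mean is $\bar\epsilon^2$ and its total variation is at most $2M\epsilon^2$.*

*Proof.* Periodicity follows from $2\mathcal G_\infty=\mathcal G_\infty$. As $2^\xi$ crosses $[j,j+1]$, with $M\le j<2M$, the function rises monotonically from $0$ to $(2j+1)^{-2}$ and falls back to $0$. This proves both bounds.

An antiderivative of $(x-c)^2/x^3$ is $\ln x+2c/x-c^2/(2x^2)$. Using it on the two halves of $[j,j+1]$ gives

$$\int_j^{j+1}\frac{\operatorname{dist}(x,\mathcal G_\infty)^2}{x^3}\,dx=\ln\frac{j+1}j-\frac1{j+1/2}.$$

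Sum over $j$ and divide by $\ln2$. ∎

## Appendix B: Convergence Analysis of FP8FedAvg-FD

### B.1 Lemma on a Single Communication Round

**Lemma 3.** *Suppose client $k$ starts from a grid vector $q$. For every fixed $y$, its update $\delta=\eta\sum_ug_u$ satisfies*

$$\mathbb E\langle\delta,q-y\rangle\ge\eta U\big(F_k(q)-F_k(y)\big)-2\eta^2U^2G^2,\qquad\mathbb E\|\delta\|^2\le\eta^2U^2G^2.$$

*Proof.* The second bound follows from Cauchy–Schwarz. Since $y_u$ is a nearest grid vector to $v_u$, we have $\|y_u-q\|\le2\|v_u-q\|$. Thus $\mathbb E\|y_u-q\|\le2\eta(u-1)G$. Convexity and the Lipschitz bound give

$$\begin{aligned}\mathbb E\langle g_u,q-y\rangle&\ge\mathbb E\big[F_k(y_u)-F_k(y)-G\|y_u-q\|\big]\\&\ge F_k(q)-F_k(y)-4\eta(u-1)G^2.\end{aligned}$$

Sum over $u$ and multiply by $\eta$. ∎

### B.2 Proof of Theorem 4.1

Stochastic rounding in a cell of width $s$ has variance at most $s^2/4$. In the uplink, coordinate $i$ has $s\le\max\{|\delta_i|/M,\|\delta\|_\infty/N\}$. Therefore

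$$\mathbb E\|\hat\delta\|^2\le\Big(1+\frac1{4M^2}+\frac d{4N^2}\Big)\mathbb E\|\delta\|^2\le B\eta^2U^2G^2.$$

By convexity, the average $\bar\delta$ of the received messages obeys the same bound.

Put $z_x=(x,\|x\|_\infty)\in\mathcal K$. Projection is nonexpansive and $J_t(z_t-z_x)=q_t-\tilde x_t$, so

$$\|z_{t+1}-z_x\|^2\le\|z_t-z_x\|^2-2\langle\bar\delta,q_t-\tilde x_t\rangle+B\|\bar\delta\|^2.$$

Condition on the past and on $\lambda_t$, which fixes $q_t$ and $\tilde x_t$. Uniform sampling, unbiased uplink rounding and Lemma 3 give

$$\mathbb E\|z_{t+1}-z_x\|^2\le\|z_t-z_x\|^2-2\eta U\big(F(q_t)-F(\tilde x_t)\big)+(4+B^2)\eta^2U^2G^2.$$

Take full expectations, sum over $t$ and divide by $2\eta UT$. For both FD and FD+, this yields

$$\mathbb EF(q_\tau)\le\mathbb EF(\tilde x_\tau)+R_T(x).\tag{6}$$

For FD, Lemma 1 gives $\tilde x_\tau\in\mathcal B(x)$. ∎

### B.3 Proof of Theorem 4.2

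*Upper bound.* Fix $z_t$. A large coordinate has

$$(q_i/w_i-1)^2=\phi\big(\log_2(N|w_i|/\alpha_t)-\log_2\lambda_t\big).$$

The right side has mean $\bar\epsilon^2$ over $\lambda_t$. Hence (5), with $x=w_*$, gives

$$\mathbb E\|\tilde x_t-w_*\|^2\le\bar\epsilon^2\|w_*\|^2+d\|w_*\|_\infty^2/N^2\le\epsilon_+^2\|w_*\|^2.$$

Insert this into (6). Use $F(y)-F(w_*)\le G\|y-w_*\|$ in general, and $F(y)-F(w_*)\le\frac L2\|y-w_*\|^2$ in the smooth case.

*Lower bound.* Let $t_i=1+3i/d$ and $x_i=t_i^{-1/2}$ for $1\le i\le d$. Fix $\alpha>0$, and define on $[1,4]$

$$f(t)=\frac{\phi(-\log_2s_0-\frac12\log_2t)-\bar\epsilon^2}{t}.$$

By Lemma 2, $\int_1^4f=0$, and the total variation of $f$ is at most $2M\epsilon^2+\epsilon^2=\epsilon$. A Riemann sum with mesh $3/d$ differs from the integral by at most $3/d$ times the variation. Thus $|\sum_if(t_i)|\le\epsilon$.

Since $\mathcal G_\alpha\subset s_0\mathcal G_\infty$ and $\|x\|^2\ge d/4$,

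$$\operatorname{dist}(x,\mathcal G_\alpha^d)^2\ge\bar\epsilon^2\|x\|^2+\sum_if(t_i)\ge(\bar\epsilon^2-4\epsilon/d)\|x\|^2.$$

This holds for every $\alpha$, and hence for every positive multiple of $x$. For the first class, take $F(w)=G\|w-x\|$. For the second, scale $x$ so that $L\|x\|\le G$, and take $\frac L2\|w-x\|^2$, continued linearly in the distance beyond radius $G/L$. ∎

## Appendix C: Analysis of Other Gradient Estimators

### C.1 Proof of Theorem 5.1(a)

Let $\psi(w)=\int_0^wQ/\chi$, and write $\psi'$ for the integrand. It is odd and continuous at $0$. By invariance under doubling, it has a common Lipschitz constant $C$ on all rounding cells. The hypothesis says that none of its jumps is upward. Hence $\psi'(w)-Cw$ is nonincreasing, and

$$\psi(w+y)\le\psi(w)+\psi'(w)y+Cy^2/2.$$

Put $\Psi(w)=\sum_i\psi(w_i)$ and $q_t=Q(w_t)$. Then

$$\Psi(w_{t+1})\le\Psi(w_t)-\eta\langle\nabla F(q_t),q_t\rangle+C'\eta^2\|\nabla F(q_t)\|^2.$$

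If $F$ is $\mu$-strongly convex and $L$-smooth, then $\langle\nabla F(q),q\rangle\ge\mu\|q\|^2-\|\nabla F(0)\|\|q\|$ and $\|\nabla F(q)\|\le L\|q\|+\|\nabla F(0)\|$. Also, $\Psi(w)$, $\|w\|^2$ and $\|Q(w)\|^2$ agree up to constant factors. For small $\eta$ we obtain $\Psi(w_{t+1})\le(1-c\eta)\Psi(w_t)+C''\eta$ with $c>0$, which proves boundedness. ∎

### C.2 Proof of Theorem 5.1(b)

*The potential.* List the positive grid points increasingly as $g_n$, $n\in\mathbb Z$. Let $\ell_n$ be the jump ratio of $\chi$ between $g_n$ and $g_{n+1}$. Define $\nu_0=1$ and $\nu_{n+1}/\nu_n=\ell_ng_n/g_{n+1}$. These ratios are periodic in $n$, so by hypothesis they are at most some $\beta<1$. Fix $\theta\in(1,1/\beta)$.

Define $\psi$ on $(0,\infty)$, up to a constant, by $\psi'(w)=\nu_ng_n/\chi(w)$ on the cell of $g_n$. The choice of $\nu_n$ makes $\psi'$ continuous, and hence locally Lipschitz. By periodicity, $\psi'(2w)=2^{\gamma-1}\psi'(w)$ for some real $\gamma$. Put

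$$\Psi(x,y)=\psi(x)+\theta\psi(y),\qquad p(g_a,g_b)=(\nu_ag_a,\ \theta\nu_bg_b).$$

Then $\chi(w)\odot\nabla\Psi(w)=p(Q(w))$. If $q=(g_a,g_b)$ has slope $r=g_b/g_a$, the slope of $p(q)$ is at most $\theta\beta r$ when $r>1$, and at least $\theta r$ when $r\le1$.

*The loss.* Let $W=\{(x,y):x>0,\ 1/4\le y/x\le4\}$. Up to doubling, $Q(W)$ is finite. Let $\mathcal R$ be its set of slopes, which contains $1$. For each $r\in\mathcal R$, define a convex function as follows.

- If $r>1$, choose $r'\in(\theta\beta r,r)$ above every smaller element of $\mathcal R$. Put $f_r=\frac12(y-r'x)_+^2$.
- If $r\le1$, choose $r'\in(r,\theta r)$ below every larger element of $\mathcal R$. Put $f_r=\frac12(r'x-y)_+^2$.

At any $q\in Q(W)$ of slope $r$, the gradient $h=\nabla f_r(q)$ is a positive multiple of $(-r',1)$ in the first case and of $(r',-1)$ in the second. Consequently,

$$\langle h,p(q)\rangle<0,\qquad h_1<0<h_2\ \text{ if }r>1,\qquad h_2<0<h_1\ \text{ if }r\le1.\tag{7}$$

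Set $F(w)=\frac12\|w\|^2+\sum_{r\in\mathcal R}K_rf_r(w)$ with $K_r>0$. At slope $r>1$, only the terms $f_s$ with $1<s\le r$ have nonzero gradient. At slope $r\le1$, only those with $r\le s\le1$ do. We can therefore choose the $K_r$ successively, moving away from $1$ on each side, so large that $h=\nabla F(q)$ satisfies (7) on all of $Q(W)$. Only finitely many points need checking, since (7) is invariant under doubling. This $F$ is smooth, strongly convex and minimized at $0$.

*Divergence.* In $W$, a step changes each coordinate by a relative amount $O(\eta)$. By (7), the ratio $y/x$ decreases when it is at least $2$ and increases when it is at most $1/2$. Thus $W$ is invariant for small $\eta$.

Taylor's inequality, (7) and scaling by powers of two give constants $c,C>0$ such that

$$\Psi(w_{t+1})-\Psi(w_t)\ge(c\eta-C\eta^2)\|w_t\|^\gamma.$$

For small $\eta$, the potential increases at every step. Since $\psi$ is strictly increasing and $w_1=(1,1)$, this forces $\|w_t\|_\infty\ge1$.

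Suppose $\|w_t\|\le R$ infinitely often. Each such step increases $\Psi$ by a fixed positive amount, so $\Psi(w_t)\to\infty$. But $\Psi(w_t)\le(1+\theta)\psi(R)$ at those times, a contradiction. ∎

### C.3 Proof of Proposition 5.2

The last $n$ weights remain equal. Call their value $w$ and its rounding $q$. Tildes denote values before projection. We prove by induction that

$$1-\sigma/2\le w\le1,\qquad\alpha\le1+\sigma/3\le10/9.$$

The two highest grid points are $\alpha$ and $(1-\sigma)\alpha\le1-2\sigma/3$. Since $w\le\alpha$, the value $q$ is one of them.

First, $\tilde w=w-\eta(q-1)$ lies in $[1-\sigma/2,1]$:

- If $q=\alpha\ge1$, then $w\ge\tilde w\ge(1-\sigma/2)\alpha-\eta(\alpha-1)\ge1-\sigma/2$.
- If $q=\alpha<1$, then $w\le\tilde w\le\alpha+\eta(1-\alpha)\le1$.
- If $q=(1-\sigma)\alpha$, then $w\le(1-\sigma/2)\alpha\le1-\sigma/6$, so $w\le\tilde w\le w+\eta\le1$.

Put $A=n\sigma^2/80$. The first weight's gradient, and its contribution to the range gradient, have magnitude at most $c+2\le A$. The other weights contribute $n(q-1)(q-w)/\alpha$. Hence $|\tilde\alpha-\alpha|\le2n\eta\le\sigma/6$. By (2), the new range $\alpha'$ is the root of the increasing function

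$$h(a)=a-\tilde\alpha-\sum_i(|\tilde w_i|-a)_+.$$

*Upper bound on $\alpha'$.* If $\alpha<1+\sigma/6$, then $\alpha'\le\max\{\tilde\alpha,\max_i|\tilde w_i|\}\le1+\sigma/3$. Otherwise $(q-1)(q-w)\ge\sigma^2/36$ for both possible values of $q$, so the last $n$ weights contribute at least $2A$. Then $\tilde\alpha\le\alpha-\eta A$. Only the first weight can exceed $\alpha$ in magnitude, and by at most $\eta A$. Thus $h(\alpha)\ge0$ and $\alpha'\le\alpha$.

*Lower bound on $\alpha'$.* If $\alpha\ge1-\sigma/3$, then $\alpha'\ge\tilde\alpha\ge1-\sigma/2$. Otherwise $q=\alpha$, so $\tilde w\ge1-\sigma/2+\eta\sigma/3$ and $\tilde\alpha\ge1-\sigma/2-\eta A$. This gives $h(1-\sigma/2)\le\eta A-n\eta\sigma/3<0$, and again $\alpha'\ge1-\sigma/2$.

The new common weight is $\min\{\tilde w,\alpha'\}$, which completes the induction. The first quantized weight never exceeds $10/9$, giving the loss bound. ∎

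## Appendix D: Analysis of Hard Resets

### D.1 Proof of Theorem 5.3(a)

Let $r=2M/(2M-1)$, $a_1=(1,-1)$, $a_2=(-r,1)$ and $a_3=-(a_1+a_2)/8$. Give every client exact gradients of

$$F(w)=\sum_{i=1}^3\ln\big(1+e^{\langle a_i,w\rangle}\big).$$

This loss is convex and smooth with bounded gradients. The $a_i$ positively span the plane, so $F(w)\ge c\|w\|$ for some $c>0$, and a minimizer exists.

Consecutive positive grid points have ratio at least $r$. Thus no grid vector $q=(x,y)$ satisfies $x<y<rx$, and one of $\langle a_1,q\rangle$, $\langle a_2,q\rangle$ is nonnegative. Choose $v$ with $\langle a_1,v\rangle=\langle a_2,v\rangle=-1$, so that $\langle a_3,v\rangle=1/4$. At every grid vector,

$$\langle\nabla F(q),v\rangle\le-\tfrac12+\tfrac14=-\tfrac14.$$

Both roundings in (4) are unbiased, so $\mathbb E\langle q_{t+1},v\rangle\ge\mathbb E\langle q_t,v\rangle+\eta U/4$. Averaging over $t$ and using $F(q)\ge c\langle q,v\rangle/\|v\|$ gives $\mathbb EF(q_\tau)=\Omega(\eta UT)$. ∎

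### D.2 Proof of Theorem 5.3(b)

**Lemma 4.** *Let $w,x\in\mathbb R$, let $c$ be a grid point, and put $\varrho=\max\{\epsilon|x|,s_0/2\}$. Then*

$$\mathbb E(Q_{\rm sq}(w)-x)^2\le(w-x)^2+2\varrho|w-c|,\qquad\mathbb E|Q_{\rm sq}(w)-c|\le(1+\epsilon)|w-c|.$$

*Proof.* For small $w$, rounding is unbiased with variance at most $s_0|w-c|$. For large $w$, we have $\mathbb EQ_{\rm sq}(w)^2=w^2$ and

$$|\mathbb EQ_{\rm sq}(w)-w|=\frac{(|w|-l)(r-|w|)}{r+l}\le\frac{r-l}{r+l}|w-c|\le\epsilon|w-c|.$$

Expanding the square proves the first claim in both cases. The point $c$ is not strictly between the two possible outcomes. Hence $\mathbb E|Q_{\rm sq}(w)-c|=|\mathbb EQ_{\rm sq}(w)-c|$, which proves the second. ∎

Condition on $q_t$ and put $\varrho_i=\max\{\epsilon|x_i|,s_0/2\}$. Apply the first inequality of Lemma 4 to the server's rounding, with $c=q_{t,i}$ in coordinate $i$. Use convexity to pass from the average to the individual clients, then apply both inequalities to their roundings. For a uniformly chosen client $k$,

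$$\mathbb E\|q_{t+1}-x\|^2\le\mathbb E\|q_t-\delta^k-x\|^2+2(2+\epsilon)\sum_i\varrho_i\,\mathbb E|\delta^k_i|.$$

By Lemma 3 and Cauchy–Schwarz, the right side is at most

$$\|q_t-x\|^2-2\eta U\big(F(q_t)-F(x)\big)+5\eta^2U^2G^2+2(2+\epsilon)\eta UG\|\varrho\|.$$

Take expectations, sum over $t$, divide by $2\eta UT$, and use $\|\varrho\|\le\epsilon\|x\|+s_0\sqrt d/2$. ∎
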